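# The Weakest Detectable Key in Observation-Level Watermarking of Tabular Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The STAMP watermark of Cui and Bi adds Laplace keys of scale $b$ to the probability scores of a table with $n$ rows and $p$ columns. Its detection guarantee requires $b/n\to\infty$ for general unwatermarked data, and $b\to\infty$ even under distributional assumptions. We keep the insertion step and determine exactly how weak the keys may be. We give a detector whose false positive rate is controlled for every unwatermarked table, and prove matching bounds on its power and on the power of all other detectors, for every $b$ and every number $m\le n$ of available rows. For a complete shuffled table, detection is possible for all score arrays if and only if $\exp(-1/(4b))\log n\to\infty$. For the population or empirical scores used by STAMP, $b\log n\to\infty$ suffices. A single row suffices if and only if $b^p/n\to\infty$. We also find the exact leading constant of the optimal false positive exponent in two regimes.

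## 1 Introduction

A table that has been shared may later reappear with its rows shuffled and many of them deleted. A watermark allows the owner to recognize it. The mark should be weak, so that each released row stays close to the original, and it should rarely lead to a false accusation.

Tabular watermarks have been built from binning [3], from frequency-domain signals [4, 5], and from clustering [6]. General error trade-offs are known when insertion and detection are designed jointly [7]. Cui and Bi [1] proposed STAMP, which gives each row its own key and inserts it through the distribution-invariant transformation of [2]. Their main guarantee (Theorem 2, with Lemma 1 and Corollaries 1–2) is that an unwatermarked table is rejected with probability tending to one.

That guarantee has three limitations. First, every version requires $b\to\infty$, so the key eventually overwhelms the original row. Second, the version without assumptions on the unwatermarked distribution requires $b/n\to\infty$, regardless of the number of columns. Third, no necessary condition is given.

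The closest general theory concerns the *broken sample problem*, in which one tests the dependence of two samples whose pairing is lost. Jiao, Wu and Xu [9], building on Bai and Hsing [8], characterized consistent testing for a known, fixed joint law and proportional sample sizes. Their theorem implies that STAMP with known population scores and fixed $b$ can be distinguished from one particular null distribution when $m$ is proportional to $n$. Their results for laws that vary with $n$ require finite $\chi^2$-information, whereas that of STAMP is infinite. They do not treat unknown scores, and they list very unequal sample sizes as an open problem.

In this article we remove all three limitations. Our detector is valid for every unwatermarked table, it works with $b\to0$, and its sufficient condition is also necessary in the worst case over scores. In exchange, its true positive rate tends to one instead of being exactly one. We show that this is unavoidable for one column and small $b$.

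Section 2 gives the setup, Section 3 the detector, and Section 4 the results. Section 5 concludes. All proofs are in the Appendix.

## 2 Problem Setup and Background

### 2.1 Problem Setup

Fix $p\ge1$ and let $Q=[0,1]^p$. The keys $e=(e_1,\dots,e_n)$ are independent, with density $\ell(x)=(2b)^{-p}\exp(-|x|_1/b)$ on $\mathbb R^p$.

STAMP evaluates successive conditional distribution functions $\hat F_j$ at the $k$th original row. This gives a *score* $u_k\in Q$. The released row $\tilde X_k$ satisfies
$$f(\tilde X_k)=u_k+e_k,\qquad f=(G^{-1}\circ\hat F_j)_{j\le p},$$
where $G$ is the distribution function of the sum of independent $\mathrm{Uniform}(0,1)$ and $\mathrm{Laplace}(0,b)$ variables. Discrete columns are continualized as in [1].

Given candidate rows $Z_1,\dots,Z_m$ with $m\le n$, put $Y_i=f(Z_i)$. The candidate is *unwatermarked* if $Y$ is independent of $e$. It is *watermarked* if
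$$Y_i=u_{\pi(i)}+e_{\pi(i)},\qquad i=1,\dots,m,$$
where $\pi$ is an unknown injection and $(u,\pi)$ is independent of $e$.

A detector is a function $D(Y,e)\in\{0,1\}$, with $1$ meaning "watermarked". It has *level* $\alpha$ if $P(D(y,e)=1)\le\alpha$ for every fixed $y$. Its false positive rate is then at most $\alpha$ on all unwatermarked data, including dependent rows and the original table.

We consider three kinds of scores.

- **Arbitrary scores.** The $u_k\in Q$ and $\pi$ are unrestricted. This includes misspecified or externally fitted $\hat F_j$.
- **Population scores.** The $u_k$ are independent and uniform on $Q$. This is STAMP with the true distribution.
- **Empirical scores.** The first coordinates are a permutation of $1/(n+1),\dots,n/(n+1)$, and all other coordinates equal $1-1/q$, where $1/q=O(1/n)$. These are the values at the sample points of the refined empirical distribution in [1, Section 3.1].

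In the last two cases $\pi$ is uniform and independent of the scores. Positive constants $c,C$ depend only on $p$ and, for empirical scores, on the bound on $n/q$.

### 2.2 Background: The STAMP Detection Guarantee

The rule of [1] accepts when every entry satisfies $Y_{ij}-e_{kj}\in[0,1]$ for some $k$. It never misses a watermark.

Its false positive rate tends to zero if $b/n\to\infty$ [1, Lemma 1]. Theorem 2 of [1] weakens this to $b\to\infty$ and $(n/b)\exp(-t_n/b)\to0$, where $-t_n$ is a suitable extreme quantile of the transformed unwatermarked data. If those data have the same marginal law as watermarked data, $b\to\infty$ suffices [1, Corollary 1]. The proofs of the last two results use $m=n$.

## 3 Method

### 3.1 Insertion Method

Insertion is unchanged, but we permit small $b$. To see the benefit, note that an entry with score $u$ and scalar key $x$ is released at quantile level $G(u+x)$. The function $G$ differs from the projection onto $[0,1]$ by at most $b/2$. Hence
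$$E|G(u+x)-u|\le 3b/2 .$$
When $b\to0$, each entry therefore keeps its quantile level asymptotically. In contrast, $|G(u+x)-G(x)|\le1/(2b)$, so the released level loses its dependence on $u$ when $b\to\infty$.

### 3.2 Detection Method

Define
$$g(y)=P(y-e_1\in Q),\qquad \lambda(y)=ng(y),\qquad N(y)=\#\{k:y-e_k\in Q\}.$$
Thus $N(y)$ counts the keys compatible with $y$, and $\lambda(y)$ is its mean. The function $g$ is also the density of $Y_i$ under population scores. Our first statistic is
$$T=\sum_{i=1}^m\log\frac{N(Y_i)}{\lambda(Y_i)},\qquad \log0=-\infty .$$

The other statistics use the lack of memory of the Laplace tails. Let $O=[1,\infty)^p$. For $y\in O$ and $u\in Q$,
$$\ell(y-u)=g(y)\kappa(u),\qquad \kappa(u)=\prod_{j=1}^p\frac{\exp(u_j/b)}{b(\exp(1/b)-1)}.\tag{1}$$
Here $\kappa$ is a probability density on $Q$. Given that a watermarked row falls in $O$, its law is therefore $\gamma(dy)=1_O(y)g(y)\,dy/\int_Og$, whatever its score.

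Let $Q^+=[1/2,1]^p$, and define two kernels,
$$\psi_1=1_Q,\qquad \psi_2=\omega\,\frac{1_{Q^+}}{\kappa},\qquad \omega=\Big(\int_{Q^+}\frac1\kappa\Big)^{-1/2}.$$
Both satisfy $\int\psi^2\kappa=1$. For either kernel put $K=\sup\psi\ge1$ and $\bar\psi=\int\psi\kappa\le1$, and set
$$r(y)=\frac{\sum_k\psi(y-e_k)-\bar\psi\lambda(y)}{K+\lambda(y)},\qquad S_\psi=\sum_{i:\,Y_i\in O}\Big(r(Y_i)-\int r\,d\gamma\Big).$$
The first kernel succeeds when many rows reach $O$. When few do, the noise is small, and the second kernel succeeds.

The reflection $(y_j,e_{kj},u_{kj})\mapsto(1-y_j,-e_{kj},1-u_{kj})$ preserves the model. Applying it to each subset of columns gives $2^{p+1}$ statistics $S_\psi$. Including $T$, we have $J=2^{p+1}+1$ statistics. We calibrate them by redrawing the key, as is done for text watermarks in [10].

**Algorithm 1 (the detector $D_\alpha$).**

1. For each of the $J$ statistics $S$, compute $P_S=P\{S(Y,e')\ge S(Y,e)\mid Y,e\}$, where $e'$ is a fresh copy of the keys.
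2. Return $1$ if some $P_S\le\alpha/J$, and return $0$ otherwise.

**Remark 1 (Exact equality tests).** If the scores lie on a known grid and arithmetic is exact, checking whether some $Y_i-e_k$ lies on that grid gives zero error. This applies to unperturbed empirical scores, so our lower bounds make no claim about them. Such infinite-precision effects are familiar [12], and the equality test fails after any continuously distributed perturbation.

Theorem 1(i) below survives perturbation. If the entries of $Y$ are shifted by at most $\delta$, independently of the keys, it applies to $(Y+\delta)/(1+2\delta)$ and the keys $e/(1+2\delta)$.

## 4 Theoretical Properties

Let $B=\max(b,1)$. When $b^p\le n$, define
$$L=1+\log\frac n{B^p},\qquad \Lambda=\frac mn(bL)^p,\qquad \Lambda_*=\frac mn\Big(BL\exp\big(-\tfrac1{4b}\big)\Big)^p .$$
When $b^p>n$, define $\Lambda=\Lambda_*=m\{1+\log(b^p/n)\}$. Always $\Lambda_*\le C\Lambda$, and the two have the same order when $b\ge1$.

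Our first theorem gives the detection guarantee.

**Theorem 1.** *Let $1\le m\le n$, $b>0$ and $0<\alpha\le1/4$. The detector $D_\alpha$ has level $\alpha$. On watermarked data:*

*(i) for arbitrary scores, $P(D_\alpha=0)\le C\log(1/\alpha)/\Lambda_*$;*

*(ii) for population or empirical scores, $P(D_\alpha=0)\le C\log(1/\alpha)/\Lambda$.*

The second theorem shows that both quantities have the right order.

**Theorem 2.** *Let $D$ be any detector of level $\alpha\le1/4$. On watermarked data:*

*(i) for some scores and some injection, $P(D=1)\le \dfrac{C(1+\Lambda_*)}{\log(1/\alpha)}+\dfrac1{2n}$;*

*(ii) for population scores, $P(D=1)\le \dfrac{C(1+\Lambda)}{\log(1/\alpha)}$.*

Call a sequence of detectors *consistent* if its level tends to zero and its true positive rate tends to one. The parameters $m$ and $b$ may depend on $n$.

**Corollary 1.** *Consistency uniformly over arbitrary scores is possible if and only if $\Lambda_*\to\infty$. For population scores, it is possible if and only if $\Lambda\to\infty$. The latter condition also suffices for empirical scores.*

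As $n\to\infty$, these conditions specialize as follows.

| Setting | Sufficient in [1] | Arbitrary scores: if and only if | Population scores: if and only if |
|---|---|---|---|
| $m=n$ | $b/n\to\infty$; at best $b\to\infty$ for special nulls | $\exp(-1/(4b))\log n\to\infty$ | $b\log n\to\infty$ |
| $m=1$ | $b/n\to\infty$ | $b^p/n\to\infty$ | $b^p/n\to\infty$ |
| $b$ fixed | no guarantee | $m(\log n)^p/n\to\infty$ | $m(\log n)^p/n\to\infty$ |

For a complete table, the key scale needed without distributional assumptions thus falls from $b\gg n$ to a sharp threshold at $b\sim1/(4\log\log n)$.

Next we identify the leading constant of the false positive exponent.

**Theorem 3.** *Consider population scores with $\Lambda\to\infty$, in either of the following regimes:*

*(a) $m/n\to0$ and $b^p/n\to0$, in which case set $\beta=2^{p-1}/p!$;*

*(b) $b^p/n\to\infty$, in which case set $\beta=1$.*

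*If $\limsup\log(1/\alpha)/\Lambda<\beta$, the true positive rate of $D_\alpha$ tends to one. If $\liminf\log(1/\alpha)/\Lambda>\beta$, no sequence of level-$\alpha$ detectors has true positive rate tending to one.*

Finally, these improvements cannot come from a better analysis of the original rule.

**Proposition 1.** *(i) If the $Y_i$ are i.i.d. with density $g$ and independent of the keys, the rule of [1] accepts with probability at least $(1-(2b+1)/n)_+^{mp}$.*

*(ii) Let $p=1$ and $m=n$. Suppose a detector accepts whenever, for some permutation $\pi$, all $y_i-e_{\pi(i)}$ lie in $[0,1]$. Then it accepts some fixed $y$ with probability at least $1-64b^2$.*

By (i), the original rule is inconsistent whenever $b$ is bounded. By (ii), a univariate detector that never misses cannot control false positives as $b\to0$.

## 5 Discussion

We have characterized when the STAMP watermark can be detected from a shuffled subset. In particular, vanishing error probabilities are compatible with a vanishing change in each entry's quantile level.

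The constants in Theorems 1 and 2 are not optimized, and we have not evaluated the detector numerically. We treat fixed $p$, and subsets and perturbations that do not depend on the keys. Growing $p$, attacks that depend on the released values, and the exact constant when $m$ is proportional to $n$ and $b^p=O(n)$ remain open here.

## Appendix: Proofs

### Preliminary estimates

Let $d(y)$ be the $\ell_1$-distance from $y$ to $Q$, and let $a=(1-\exp(-1/b))/2\in[1/(4B),1/(2B)]$. In one dimension, $g=a\exp(-d/b)$ outside $[0,1]$, and $a\le g\le2a$ inside. Taking products gives
$$(4B)^{-p}\exp(-d/b)\le g\le B^{-p}\exp(-d/b).\tag{2}$$

Put $s(t)=1/t$ for $t\ge1$, and $s(t)=(1+\log(1/t))^2$ for $0<t<1$. Suppose $b^p\le n$. By (2), for each integer $j\ge0$ the set $\{\lambda\ge\exp(-j)\}$ lies in a cube of side $(1+j)(1+2bL)$. Summing over these level sets gives
$$\int\lambda\,s(\lambda)\,dy\le C(1+bL)^p,\qquad\text{so}\qquad m\int g\,s(\lambda)\,dy\le C(1+\Lambda).\tag{3}$$

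### Proof of Theorem 1

For fixed $y$, each $P_S$ is a valid p-value. A union bound proves the level.

For the power, condition on $(u,\pi)$ and relabel so that $\pi(i)=i$. Write $\bar\kappa=m^{-1}\sum_{i\le m}\kappa(u_i)$.

**Lemma 1.** *For $\psi\in\{\psi_1,\psi_2\}$, put*
$$\eta=\frac1m\sum_{i\le m}\kappa(u_i)\psi(u_i),\qquad W=\int_O\frac{\lambda}{K+\lambda},\qquad \Psi=1+\int\psi,$$
*and let $A=m\eta W/n$ and $M=\max(1,\bar\kappa\Psi)$. If $\bar\kappa\le\eta$ and $W\ge4\Psi$, then for $0<t\le1/2$,*
$$P(P_{S_\psi}>t)\le CM\log(1/t)/A .$$

*Proof.* Let $w=1/(K+\lambda)$, and define
$$h_0(x,y)=1_O(y)w(y)\{\psi(y-x)-\bar\psi g(y)\},\qquad \bar h_0(x)=\int h_0(x,y)\gamma(dy).$$
Put $h(x,y)=h_0(x,y)-1_O(y)\bar h_0(x)$. Then $S_\psi=\sum_{i,k}h(e_k,Y_i)$, $|h_0|\le1$ and $|h|\le2$. By (1), for all fixed $x$ and $y$,
$$Eh(x,Y_i)=0,\qquad Eh(e_k,y)=0.\tag{4}$$
Since $gw\le1/n$, we also have
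$$|\bar h_0(x)|\int_Og\ \le\int_Og(y)|h_0(x,y)|\,dy\le\frac\Psi n.\tag{5}$$

Let $v(x)=\sum_iEh(x,Y_i)^2$. By (1), $v(x)\le m\bar\kappa\int_Og(y)h_0(x,y)^2dy$. Now use (5), together with $E\psi(y-e_1)^2=g(y)$ for $y\in O$, to obtain
$$\sup v\le M,\qquad \int v\ell\le m\bar\kappa\int_Og^2w^2\le\frac{m\bar\kappa W}{n^2}\le\frac An.\tag{6}$$

*The statistic is large.* The hypotheses give $m\bar\kappa\Psi/n\le A/4$. On $O$, the density of $Y_i$ is $\kappa(u_i)g$, and $Y_i-e_i=u_i$. Also $\int_Ogw=W/n$ and $\int_Og^2w\le1/n$. With (5), these facts yield
$$\sum_iEh(e_i,Y_i)\ge A-\frac{2m\bar\kappa\Psi}n\ge\frac A2 .$$
Since $h^2\le2|h_0|+2\cdot1_O|\bar h_0|$, they also yield
$$\sum_iEh(e_i,Y_i)^2\le2A+\frac{4m\bar\kappa\Psi}n\le3A .$$
These diagonal terms are independent.

By (4), the terms with $i\ne k$ have mean zero, and two of them are uncorrelated unless they involve the same unordered pair of indices. By (6), their sum has variance at most $2A$. Thus $ES_\psi\ge A/2$ and $\operatorname{Var}S_\psi\le10A$, so $P(S_\psi<A/4)\le160/A$.

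*The p-value is small.* For $\theta>0$, Markov's inequality gives
$$P_{S_\psi}\le\exp(-\theta S_\psi)\Gamma^n,\qquad \Gamma=\int\exp\Big(\theta\sum_ih(x,Y_i)\Big)\ell(x)\,dx .$$
By (4) and Jensen's inequality, $\Gamma\ge1$.

Take $\theta=8\log(1/t)/A$. We may assume $\theta\le1/(2M)$, since otherwise the claim is trivial. The $Y_i$ are independent, and $\exp(z)\le1+z+z^2$ for $|z|\le1$. Hence (4) and (6) give
$$E\Gamma\le\int\exp(\theta^2v)\ell\le1+2\theta^2A/n .$$
It follows that $P(n\log\Gamma>\theta A/8)\le16\theta$. Outside an event of probability $160/A+16\theta$, we therefore have $P_{S_\psi}\le\exp(-\theta A/8)=t$. ∎

We apply the lemma with $t=\alpha/J$. In part (i) we may assume that $\Lambda_*$ exceeds a large constant, and in part (ii) that $\Lambda$ does. In both cases $\Lambda$ is large.

**Case 1: $b^p\le n$.** By (2), $\lambda\ge c\exp(L/2)$ on $O\cap\{d\le bL/2\}$, a set of volume $(bL/2)^p/p!$. Consequently,
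$$W\ge c(bL)^p\qquad\text{whenever }K\le C\exp(L/2).\tag{7}$$
For $\psi_1$ we have $K=1$, $\Psi=2$, $\eta=\bar\kappa$ and $W\ge c\Lambda\ge8$. Lemma 1 gives
$$P(D_\alpha=0\mid u,\pi)\le\frac{C\log(1/\alpha)}{\min(1,\bar\kappa)\Lambda}.\tag{8}$$
If $b\ge1$, then $\kappa\ge\exp(-p)$, and (8) proves both parts. Assume now that $b<1$.

*Part (i).* Direct integration gives
$$\omega^{-2/p}=b^2\exp\big(\tfrac1{2b}\big)\big(1-\exp(-\tfrac1{2b})\big)\big(1-\exp(-\tfrac1b)\big).$$
Hence $\omega\le C$, $\omega\Lambda\ge\Lambda_*$ and $\sup\psi_2\le C\exp(p/(4b))$.

Choose a reflection that places at least $2^{-p}m$ of the selected scores in $Q^+$, and compute $\bar\kappa$ after this reflection. If $\bar\kappa\ge2^{-p}\omega$, then (8) proves the claim.

Otherwise use $\psi_2$. Then $\eta\ge2^{-p}\omega>\bar\kappa$, $\Psi=1+1/\omega\le C/\omega$ and $M\le C$. Since $\Lambda_*\ge1$, we have $\exp(1/(4b))\le L$. Thus $K\le CL^p$, and (7) applies. It gives $\omega W\ge c\Lambda_*$, so $W\ge4\Psi$. It also gives $A\ge c\Lambda_*$. Lemma 1 proves the claim.

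*Part (ii).* Since $\Lambda\ge1$, we have $nb\ge bL\ge1$. For population scores, $E\bar\kappa=1$. For empirical scores, comparison of the sum with the integral gives
$$E\bar\kappa\ge\exp\Big(-\frac1{nb}-\frac{p-1}{qb}\Big)\ge c .$$
In both cases the summands of $\bar\kappa$ have nonpositive covariances and are at most $(2/b)^p$. Thus $\operatorname{Var}\bar\kappa\le(2/b)^pE\bar\kappa/m$, and
$$P(\bar\kappa<E\bar\kappa/2)\le\frac C{mb^p}=\frac{CL^p}{n\Lambda}\le\frac C\Lambda .$$
Combining this with (8) proves (ii).

**Case 2: $b^p>n$.** Since $\Lambda$ is large, we may assume $b\ge2$. Markov's inequality gives
$$P_T\le\exp(-T)\Gamma_0(Y),\qquad\Gamma_0(y)=E\exp T(y,e').\tag{9}$$
Each $Y_i$ has density at most $\exp(p/b)g$, and $\int gN/\lambda=1$ for every key array. Hence $E\Gamma_0(Y)\le\exp(mp/b)$.

Moreover, $N(Y_i)\ge1$ and $g\le(2b)^{-p}$, so $T\ge m\log((2b)^p/n)$. Since $\log2-1/2>1/6$,
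$$EP_T\le\exp(-\Lambda+5m/6)\le\exp(-\Lambda/6).\tag{10}$$
Therefore $P(D_\alpha=0)\le\min\{1,(J/\alpha)\exp(-\Lambda/6)\}\le C\log(1/\alpha)/\Lambda$. ∎

### Proof of Theorem 2

For i.i.d. scores and uniform $\pi$, let $I_{m,n}$ be the mutual information between $Y$ and $e$. Clearly $I_{m,n}\le I_{n,n}$. Under the product of the two marginals, $D$ accepts with probability at most $\alpha$. Data processing for relative entropy gives
$$P(D=1)\log(1/\alpha)\le I_{m,n}+\log2.\tag{11}$$

We use the following known result. Suppose the conditional expectation operator of one pair $(e_k,u_k+e_k)$ is Hilbert–Schmidt, with squared singular values $1=a_0\ge a_1\ge\cdots$. By [9, Theorem 1 and Corollary 1], the null second moment of the likelihood ratio is at most $\prod_{k\ge0}(1-ma_k/n)^{-1}$. For $m=n$, it equals the coefficient of $z^n$ in $\prod_{k\ge0}(1-za_k)^{-1}$, as first shown in [8]. Jensen's inequality therefore gives
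$$I_{m,n}\le\frac{2m}n\sum_{k\ge0}a_k\quad(m\le n/2),\qquad I_{n,n}\le-\sum_{k\ge1}\log(1-a_k).\tag{12}$$
We will apply (12) after truncating the keys. Two further lemmas are needed.

**Lemma 2.** *Take population scores and i.i.d. keys of any law, and let $g$ be the density of $Y_1$. Put $\hat g_j(y)=j^{-1}\sum_{k\le j}1_Q(y-e_k)$ and $\Delta_j=E\int\hat g_j\log(\hat g_j/g)$. Then*
$$I_{m,n}\le\sum_{j=n-m+1}^n\Delta_j,\qquad\Delta_j\le E\log\Big(1+\frac1{jg(Y_1)}\Big).$$

*Proof.* By the chain rule,
$$I_{m,n}\le\sum_iI\big(Y_i;\,e,Y_1,\dots,Y_{i-1},\pi(1),\dots,\pi(i-1)\big).$$
Given the variables after the semicolon, $Y_i$ is a uniform score plus a uniformly chosen one of the $n-i+1$ unused keys. The $i$th term is thus $\Delta_{n-i+1}$.

Size-biasing gives $\Delta_j=\int g\,E\log\{(1+N')/(jg)\}$, where $N'\sim\mathrm{Bin}(j-1,g(y))$. Jensen's inequality finishes the proof. ∎

The next lemma controls spectral gaps by partitioning. Liang and Han [11] use partitions for the same purpose in permutation mixtures.

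**Lemma 3.** *Let $p=1$, let the scores be uniform, and let the key law $\nu$ be $\mathrm{Laplace}(0,b)$ conditioned on $[-R,R]$. Then*
$$\sum_{k\ge0}a_k=2R+1,\qquad 1-a_k\ge\frac1{16(1+2R/k)^2}\quad(k\ge1).$$
*If $b=1$ and $R\ge1$, then also $1-a_1\ge c$.*

*Proof.* For any score density $\mu$, the squared Hilbert–Schmidt norm is
$$\sum_ka_k=\int_{\nu*\mu>0}\frac{(\nu*\mu^2)(y)}{(\nu*\mu)(y)}\,dy.\tag{13}$$
The numbers $1-a_k$ are the eigenvalues on $L^2(\nu)$ of the conditional variance form
$$\mathcal E(\varphi)=\int\min_t\int(\varphi(x)-t)^2\mu(y-x)\,\nu(dx)\,dy.\tag{14}$$
For $\mu=1_{[0,1]}$, formula (13) equals $2R+1$.

For an interval $\Omega\subset[-R,R]$, define $\mathcal E_\Omega$ by restricting $\nu$ to $\Omega$ in (14). By averaging over shifts, there is a grid of spacing $1/2$ on which the sum of the $y$-integrand is at most $2\mathcal E_\Omega(\varphi)$. This grid cuts $\Omega$ into at most $2|\Omega|+2$ blocks.

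On block $j$, let $\nu_j$ be the mass, $\varphi_j$ the mean of $\varphi$, and $\sigma_j=\int(\varphi-\varphi_j)^2d\nu$. For $y$ on the grid, the window $[y-1,y]$ consists of two adjacent grid cells. Decomposing the variance in each window gives
$$\sum_j\sigma_j+\sum_l\nu'_l(\varphi_l-\varphi_{l-1})^2\le4\mathcal E_\Omega(\varphi),\qquad\nu'_l=\min(\nu_{l-1},\nu_l).\tag{15}$$

The sequence $\nu_j$ is unimodal because $\nu$ is log-concave. Let $j_0$ be a mode. Then $\nu_j\le\nu'_l$ for every edge $l$ between $j$ and $j_0$. Cauchy–Schwarz along these edges and (15) give
$$\int_\Omega(\varphi-\varphi_{j_0})^2d\nu=\sum_j\sigma_j+\sum_j\nu_j(\varphi_j-\varphi_{j_0})^2\le16(1+|\Omega|)^2\mathcal E_\Omega(\varphi).$$
Split $[-R,R]$ into $k$ equal intervals, and note that $\sum_\Omega\mathcal E_\Omega\le\mathcal E$. Every $\varphi$ with mean zero on each interval satisfies $\int\varphi^2d\nu\le16(1+2R/k)^2\mathcal E(\varphi)$. These functions have codimension $k$, so the min–max principle gives the bound on $a_k$.

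For $b=1$, take $\Omega=[-R,R]$ and let $j_0$ be the block containing $0$. Now $\nu_j\le C\exp(-|j-l|/2)\nu'_l$ for edges $l$ between $j$ and $j_0$. Weighted Cauchy–Schwarz gives
$$\nu_j(\varphi_j-\varphi_{j_0})^2\le C\sum_l\exp(-|j-l|/4)\,\nu'_l(\varphi_l-\varphi_{l-1})^2.$$
Summing over $j$ and using (15) yields $\operatorname{Var}_\nu\varphi\le C\mathcal E(\varphi)$. ∎

**Part (ii).** By (11), it suffices to prove $I_{m,n}\le C(1+\Lambda)$.

*Case 1: $b^p>n$.* Lemma 2, (2) and $Ed(Y_1)\le pb$ give $\Delta_j\le\log(b^p/j)+C$. Also,
$$\sum_{j>n-m}\log(n/j)\le\frac mn\sum_{j\le n}\log(n/j)\le m.$$
Therefore
$$I_{m,n}\le\Lambda+Cm\le C\Lambda.\tag{16}$$

*Case 2: $b^p\le n$ and $m\le n/2$.* For $j\ge n/2$ we have $\log(1+1/(jg))\le2s(\lambda)$. Apply Lemma 2 and (3).

*Case 3: $b^p\le n$ and $m>n/2$.* Set $R=bL$. It is enough to show $I_{n,n}\le C(1+R)^p$.

Let $n_0$ be the number of keys outside $[-R,R]^p$. Then $En_0\le pB^p$, and the entropy of $n_0$ is at most $1+En_0$. Given $n_0$, the inner and outer pairs form two independent broken samples. Merging and independently shuffling each side recovers the law of $(Y,e)$. Data processing gives
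$$I_{n,n}\le1+En_0+EI^{\rm in}_{n-n_0,n-n_0}+EI^{\rm out}_{n_0,n_0}.\tag{17}$$

For the inner sample, the squared singular values are the products $a_{k_1}\cdots a_{k_p}$ of those in Lemma 3. Put $R_1=2R+1$. Products with $\max_jk_j\ge R_1$ are at most $63/64$, so they contribute at most $64R_1^p$ to the second bound in (12). For $1\le k<R_1$, at most $p(2R_1)^{p-1}$ products have $\max_jk_j=k$, and each contributes at most $2\log(8R_1/k)$. Summing gives $I^{\rm in}\le CR_1^p$ at every sample size.

For the outer sample, let $g^\circ$ be the density of one transformed row $Y^\circ$. Let $\rho$ be the product density whose factors are equal mixtures of Laplace densities of scale $B$ centered at $-R$, $0$ and $R$. Each coordinate of $Y^\circ$ has mean distance at most $b+1\le2B$ from these centers. This follows by conditioning on which key coordinates exceed $R$ in absolute value. Hence
$$E\log\Big(1+\frac1{jg^\circ}\Big)\le E\log\Big(1+\frac\rho{g^\circ}\Big)+E\log\Big(1+\frac1{j\rho}\Big)\le\log2+2p+\log\Big(1+\frac{(6B)^p}j\Big),$$
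where the densities are evaluated at $Y^\circ$. Lemma 2 and $\log(1+t)\le\sqrt t$ now give $I^{\rm out}_{n_0,n_0}\le C(n_0+B^p)$. Since $B\le1+R$, (17) proves the claim.

**Part (i).** It suffices to prove the bound for random $(u,\pi)$, because some realization then satisfies it. For $b\ge1$, use part (ii).

For $b<1$, put $\zeta=1/(2b)$ and $u_{kj}=1/2+bz_{kj}$, where the $z_{kj}$ are independent with density
$$\mu(z)\propto\exp(-3|z|/4)+\exp(-\zeta/4-|z|/4),\qquad|z|\le\zeta .$$
The normalizing constant lies between two positive absolute constants, and $\log\mu$ is $3/4$-Lipschitz on $[-\zeta,\zeta]$.

Subtract $1/2$ from the scores and divide scores and keys by $b$. The keys are now standard Laplace. Condition on the event $H$ that all key entries lie in $[-R,R]$, where $R=1+\log(pn^2)\le CL$. Then $P(H^c)\le1/(2n)$. Let $\nu$ be the resulting law of one key entry.

We bound the integrand of (13), which is even in $y$.

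- For $0\le y\le\zeta$, integrating over keys in $[0,1/2]$ gives $(\nu*\mu)(y)\ge c\mu(y)$. Also $\mu(z)^2\le\mu(z)\mu(y)\exp(3|y-z|/4)$. The integrand is thus at most $C\int\exp(-|y-z|/4)\mu(z)\,dz$, whose integral over $y$ is bounded.
- For $\zeta\le y\le\zeta+R-1/2$, integrating over $z\in[\zeta-1/2,\zeta]$ gives $(\nu*\mu)(y)\ge c\exp(-y+\zeta/2)$. The definition of $\mu$ gives $\int\exp(z)\mu(z)^2dz\le C$, so $(\nu*\mu^2)(y)\le C\exp(-y)$. The integrand is at most $C\exp(-\zeta/2)$.
- On the remaining interval of length $1/2$, the integrand is at most $\sup\mu\le C$.

Over $p$ columns, the squared singular values therefore sum to at most $C\{1+L\exp(-1/(4b))\}^p$.

Moreover, $\mu\ge c$ on $[-1/2,1/2]$. By (14) and the last assertion of Lemma 3, all squared singular values other than $a_0$ are at most $1-c$. Use the first bound in (12) when $m\le n/2$, and the second when $m>n/2$. In the model conditioned on $H$, this gives $I_{m,n}\le C(1+\Lambda_*)$.

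With keys conditioned on $H$, the detector has level at most $2\alpha$. Apply (11) at that level and add $P(H^c)$. ∎

### Proof of Corollary 1

For sufficiency, take $\log(1/\alpha)=\sqrt{\Lambda_*}$ or $\sqrt\Lambda$ in Theorem 1. Conversely, suppose the relevant quantity is bounded along a subsequence and $\alpha\to0$. Theorem 2 then bounds the true positive rate by $1/2+o(1)$ along that subsequence. ∎

### Proof of Theorem 3

In regime (b), $m=o(\Lambda)$. The first assertion follows from the first inequality in (10). The second follows from (11) and the first inequality in (16).

In regime (a), both $L$ and $bL$ tend to infinity. Put $\Phi(N,t)=N\log(N/t)-N+t$, so that $0\le\Phi(N,t)\le(N-t)^2/t$.

**Part 1: The mean.** Let $j=j_n$ be any integer sequence in $[n/2,n]$. Then
$$j\Delta_j=\int E\Phi(N_j,jg(y))\,dy,\qquad N_j\sim\mathrm{Bin}(j,g(y)).$$
As in Lemma 2, the integrand is at most $jg\log(1+1/(jg))\le\min(1,\sqrt{jg})$.

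Substitute $y=bLz$. By (2), $jg=\exp\{L(1-|z|_1+o(1))\}$, and $g\to0$ for $z\ne0$. If $|z|_1>1$, the integrand tends to zero.

If $0<|z|_1<1$, the central limit theorem and Taylor's formula show that $\Phi(N_j,jg)$ converges in law to half the square of a standard normal variable. Its upper bound $(N_j-jg)^2/(jg)$ is bounded in $L^2$, so its mean tends to $1/2$.

Once $bL\ge p$, the integrand is dominated by $\min\{1,\exp(1-|z|_1/2)\}$. The unit $\ell_1$-ball has volume $2^p/p!$, so dominated convergence gives
$$j\Delta_j\sim\beta(bL)^p,\qquad\text{uniformly for }n/2\le j\le n.$$
Lemma 2 yields $I_{m,n}\le(\beta+o(1))\Lambda$. By (11), this proves the impossibility assertion. We also obtain $ET=m\Delta_n\sim\beta\Lambda$.

**Part 2: The variance.** Fix $y$, let $N'\sim\mathrm{Bin}(n-1,g(y))$, and put $\xi=(N'+1)/\lambda$. Then $E\xi\le1+1/\lambda$ and $E\xi^{-1}\le1$. We claim that
$$E\log^2\xi\le s(\lambda).\tag{18}$$
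For $\lambda\ge1$, use $\log^2\xi\le\xi+\xi^{-1}-2$. For $\lambda<1$, use Minkowski's inequality and $E\log^2(1+N')\le EN'\le1$.

Given $e$, the terms of $T$ have nonpositive covariances, since keys are sampled without replacement and scores are independent. Thus (18) gives $E\operatorname{Var}(T\mid e)\le m\int g\,s(\lambda)$.

Since $\int N=\int\lambda=n$, we have
$$E(T\mid e)=\frac mnV,\qquad V=\int\Phi(N(y),\lambda(y))\,dy.$$
Deleting key $k$ while keeping $\lambda$ fixed changes $V$ by
$$\int_{e_k+Q}\int_{N'(y)}^{N'(y)+1}\log\frac t{\lambda(y)}\,dt\,dy,$$
where $N'(y)$ counts the other compatible keys. The inner integral differs from $\log\xi$ by at most $1/(N'+1)$. Since $E(N'+1)^{-2}\le\min(1,1/\lambda)$, its second moment is at most $4s(\lambda)$.

The Efron–Stein inequality [13, Theorem 3.1] bounds $\operatorname{Var}V$ by the sum over $k$ of the mean squared changes. Cauchy–Schwarz on the unit cube then gives $\operatorname{Var}V\le4n\int g\,s(\lambda)$. By (3),
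$$\operatorname{Var}T\le5m\int g\,s(\lambda)\le C(1+\Lambda).$$
Hence $T/\Lambda\to\beta$ in probability.

Under population scores, the $Y_i$ are i.i.d. with density $g$, so $E\Gamma_0(Y)=1$ in (9). Thus $P_T\le\Lambda\exp(-T)$ with probability at least $1-1/\Lambda$. This proves the remaining assertion. ∎

### Proof of Proposition 1

(i) Consider one column, with one-dimensional density $g$. An entry has no compatible key with probability
$$\int g(1-g)^n\le\int g\exp(-ng).$$
The substitution $t=g(y)$ bounds the contribution of each tail by $b/n$. The interval $[0,1]$ contributes at most $1/n$. Given the keys, the $m$ entries are i.i.d. Jensen's inequality and independence across columns give the result.

(ii) Write $e_k=b\chi(\log(V_k/(1-V_k)))$, where the $V_k$ are independent uniform variables and $\chi$ is the standard Laplace quantile function composed with the logistic distribution function. The function $\chi$ is increasing and 1-Lipschitz.

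Both $-\log(1-V_{(i)})$ and, in reverse order, $-\log V_{(i)}$ are exponential order statistics. By Rényi's representation, each is a sequence of partial sums of independent variables with total variance $\sum_{j\le n}j^{-2}<2$. By Kolmogorov's inequality, both stay within $1/(4b)$ of their means for all $i$, with probability at least $1-64b^2$.

On this event, $|e_{(i)}-x_i|\le1/2$ for all $i$, where the $x_i$ are deterministic. The fixed array $y_i=x_i+1/2$ is then accepted. ∎
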